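\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathsf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[Steady-state averaging for entanglement-sharing networks]{Steady-State Averaging for Entanglement-sharing Networks with Mass-Action Rates, Uniformly in Topology and Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study networks in which any number of users draw short-lived Bell pairs from any number of shared buffers. Arrivals are Poisson, lifetimes are exponential, and a waiting message captures each accessible pair at a constant rate. Let $\eps$ be the largest ratio of a capture rate to the corresponding decay rate. We determine the stability region and prove that, throughout it, the stationary mean backlog of every user lies between $1-\eps$ and $1+2\eps$ times its fluid prediction. We also bound all moments of backlog and delay. The upper bounds remain valid for deterministic lifetimes with the same means. Similar estimates hold with entanglement swapping on an arbitrary graph, if all capture and swap rates are below half the corresponding decay rates. They also hold for entanglement-assisted channels with a classical fallback, with a constant that depends on local parameters but not on the number of users or their loads.
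\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Bell pairs shared between distant nodes can speed up classical communication, and they make teleportation possible. They decohere quickly, so a network must generate them continually and loses those it does not use in time. A designer therefore needs to know how fast pairs must be generated, and how they should be shared, to keep the delay of each user below a target.

Elsayed, Izyumtseva, KhudaBukhsh and Rizk \cite{EIKR} model one such link by a message queue coupled to a much faster queue of Bell pairs. They prove a functional law of large numbers on bounded time intervals as a scaling parameter $n$ tends to infinity, and study the fluctuations around it. They then propose to dimension the link by the equilibrium of the limiting equation. They single out systems with several users, with shared or dedicated buffers, as a direction for further work.

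Their design rule raises a question that a limit theorem does not settle. A real network has a fixed separation of time scales, runs indefinitely, may have very many users, and is most economical close to capacity. Near capacity the fluid equilibrium diverges and its restoring force vanishes, so one expects small errors in the averaged rates to be greatly amplified. We show that, for the linear service rates used in the examples of \cite{EIKR}, the relative error stays small.

\paragraph{Mathematical contributions}
Messages of user $i$ arrive at rate $a_i$, and pairs enter buffer $\ell$ at rate $\lambda_\ell$, both as Poisson processes. Each pair in buffer $\ell$ decays at rate $\mu_\ell$, and each waiting message of user $i$ captures it at rate $k_{i\ell}\ge0$. If there is no other mode of service, the fluid equilibrium $x^*$ solves
\[
a_i=\sum_\ell \lambda_\ell\,\frac{k_{i\ell}x_i^*}{\mu_\ell+\sum_j k_{j\ell}x_j^*}.
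\]
Our main result, Theorem~\ref{thm:main}, shows that the stationary backlog $X_i$ of every user in every stable network of this kind satisfies
\begin{equation}\label{eq:headline}
(1-\eps)\,x_i^*\le \E X_i\le(1+2\eps)\,x_i^*,\qquad \eps=\max_{i,\ell}\frac{k_{i\ell}}{\mu_\ell}.
\end{equation}
No limit is taken, and the factors do not depend on the size of the network, its degrees, or its distance from instability. In the scaling of \cite{EIKR}, $\eps$ is of order $1/n$. The coefficient $2$ cannot be replaced by a number below $1$.

The theorem also identifies the stability region and bounds all moments of backlog and delay. Its upper bounds hold for every lifetime law that is new better than used in expectation, including a deterministic cutoff. Theorem~\ref{thm:swap} adds swapping between buffers on an arbitrary graph, for exponential lifetimes and $\eps<1/2$, where $\eps$ now includes the swap rates. Theorem~\ref{thm:fallback} treats the classical fallback of \cite{EIKR}, for exponential lifetimes, no swapping and speedups of at least one. Its error constant depends only on a bound for the speedups, the ratios $\lambda_\ell/\mu_\ell$ and the number of buffers per user.

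The proof of \eqref{eq:headline} starts from the observation that a message or pair that is still waiting has not yet affected anything else. We use this once for messages and once for pairs. Together with H\"older's inequality, it closes the infinite hierarchy of moment equations into a finite system of inequalities. These are the fluid equations with each $\mu_\ell$ shifted by a multiple of $\eps\mu_\ell$. Fluctuations therefore act like a small change in the decay rates. Although $x^*$ can be arbitrarily sensitive to the arrival rates, it is at most proportionally sensitive to the decay rates, and this gives the uniformity.

\paragraph{Connection to existing literature on stochastic averaging}
The averaging theory of \cite{Kurtz,KK,KKP,ACK} concerns a fixed model on bounded time intervals. Steady-state errors of order $1/n$ were obtained for mean-field models by Ying \cite{Ying} (in mean square) and Gast \cite{Gast} (for expectations). Allmeier and Gast \cite{AG} treat two time scales with a finite fast component. These are the closest general results. They assume an exponentially stable equilibrium, and their constants depend on the model. Estimates that are uniform in the load are known for particular single stations, such as the Erlang-A queue \cite{GHM}. The sharing rule above resembles discriminatory processor sharing, whose means at a single server were computed in \cite{FMI}.

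On the quantum side, exact analyses of particular links and switches appear in \cite{DPW,VGNT}, while \cite{ZJM,BVW,Srikant} address stability and scheduling under decoherence. We are not aware of an earlier two-sided bound such as \eqref{eq:headline} for arbitrary networks of buffers.

Several of our tools are familiar. Infinite-server and monomolecular systems in a random environment have mixed Poisson laws \cite{DAuria,CPW}, and Poisson filters are used to reduce reaction networks in \cite{BK}. Lemma~\ref{lem:messages} is a statement of this type, with an environment that reacts to the queue. Our comparison with the fluid equations is the monotonicity and scalability argument known from power control \cite{Yates}. The new step is the closure in Lemma~\ref{lem:closure}.

Section~\ref{sec:model} defines the model and Section~\ref{sec:closure} derives the moment inequalities. Section~\ref{sec:main} proves the main theorem and its extension to swapping. The fallback is treated in Section~\ref{sec:fallback}, and consequences for design in Section~\ref{sec:discussion}. Auxiliary results are in Appendix~\ref{sec:appendix}.

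\paragraph{Notational conventions}
We write $(x)_p=x(x-1)\cdots(x-p+1)$ and $x_+=\max(x,0)$, and $|x|$ denotes the $\ell^1$ norm of a vector. A stationary process written without a time argument is evaluated at time $0$, and a dot denotes a time derivative. For a random variable $Y\ge0$ and real $p\neq0$, put $\norm{Y}_p=(\E Y^p)^{1/p}$. This is nondecreasing in $p$. For $p\ge1$ we use the reverse Minkowski inequality $\norm{Y+W}_{-p}\ge\norm{Y}_{-p}+\norm{W}_{-p}$ and two forms of H\"older's inequality:
\begin{align}
\E[Y^{p+1}W]&\ge\norm{Y}_p^{p+1}\norm{W}_{-p},\label{eq:H1}\\
\E[Y^{1-p}W]&\le\norm{Y}_{-p}^{1-p}\norm{W}_{p}.\label{eq:H2}
\end{align}
For \eqref{eq:H1}, write $Y^p=(Y^{p+1}W)^{p/(p+1)}W^{-p/(p+1)}$.

\section{Stochastic Model}\label{sec:model}

There are finitely many users $i$ and buffers $\ell$. Let $X_i(t)$ count the waiting messages of user $i$, and $Z_\ell(t)$ the pairs in buffer $\ell$. Messages and pairs arrive as independent Poisson processes of rates $a_i>0$ and $\lambda_\ell>0$. They leave by the following mechanisms, in which all lifetimes and Poisson clocks are independent.

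\begin{itemize}
\item \emph{Decay.} A pair in buffer $\ell$ expires after a lifetime $S_\ell$ with mean $1/\mu_\ell\in(0,\infty)$ and tail $\bar F_\ell(u)=\prob(S_\ell>u)$.
\item \emph{Capture.} Each message of user $i$ shares a clock of rate $k_{i\ell}\ge0$ with each pair of buffer $\ell$. If it rings while both are present, both leave. We write $i\sim\ell$ when $k_{i\ell}>0$, and assume that every user has such a buffer.
\item \emph{Swapping.} Any two pairs, in buffers $\ell$ and $\ell'$, are consumed together in the same way at rate $\sigma_{\ell\ell'}=\sigma_{\ell'\ell}\ge0$. The resulting state is delivered at once. We allow $\ell=\ell'$.
\item \emph{Classical service.} Each message of user $i$ leaves at rate $d_i\ge0$ regardless of the buffers. It leaves at a further rate $c_i\ge0$ while all buffers $\ell\sim i$ are empty. We call the second mechanism the \emph{fallback}.
\end{itemize}

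A waiting message of user $i$ thus leaves at rate
\[
H_i(t)=d_i+\sum_\ell k_{i\ell}Z_\ell(t)+c_i\one\{Z_\ell(t)=0\text{ for all }\ell\sim i\}.
\]
An additional pair placed in buffer $\ell$ would be consumed at rate $U_\ell+V_\ell$, where
\[
U_\ell(t)=\sum_i k_{i\ell}X_i(t),\qquad V_\ell(t)=\sum_{\ell'}\sigma_{\ell\ell'}Z_{\ell'}(t).
\]
The separation of time scales is measured by
\[
\eps=\max\Big\{\max_{i,\ell}\frac{k_{i\ell}}{\mu_\ell},\ \max_{\ell,\ell'}\frac{\sigma_{\ell\ell'}}{\mu_\ell}\Big\},\qquad \kappa_\ell=\eps\mu_\ell .
\]
We allow the set of users to be empty, and exclude the trivial case $\eps=0$.

With exponential lifetimes, $(X,Z)$ is a continuous time Markov chain. In general, the ages of the stored pairs are part of the state. A lifetime is \emph{new better than used in expectation} (NBUE) if
\begin{equation}\label{eq:nbue}
\mu_\ell\int_u^\infty\bar F_\ell(v)\,\dd v\le\bar F_\ell(u)\qquad\text{for all }u\ge0 .
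\end{equation}
This class contains exponential and deterministic lifetimes, and all those with an increasing hazard rate.

The empty state can be reached from every state, and the process regenerates there. We call the network \emph{stable} if the regeneration cycle has finite mean. We then work with the stationary version indexed by $t\in\mathbb{R}$, and write $D_i$ for the sojourn time of a typical message of user $i$. The relevant load condition is
\begin{equation}\label{eq:hall}
\sum_{i\in J}a_i<\sum_{\ell\in\partial J}\lambda_\ell\qquad\text{for every nonempty }J\subseteq\{i:d_i=0\},
\end{equation}
where $\partial J=\{\ell:\ell\sim i\text{ for some }i\in J\}$.

The \emph{fluid equilibrium} $(x^*,z^*)$ is the positive solution of
\begin{equation}\label{eq:fluid}
a_i=x_iR_i(z),\qquad
\lambda_\ell=z_\ell\Big(\mu_\ell+\sum_ik_{i\ell}x_i+\sum_{\ell'}\sigma_{\ell\ell'}z_{\ell'}\Big),
\end{equation}
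where
\[
R_i(z)=d_i+\sum_\ell k_{i\ell}z_\ell+c_i\exp\Big(-\sum_{\ell\sim i}z_\ell\Big).
\]
The fluid delay is $\tau_i=x_i^*/a_i$.

\begin{remark}\label{rem:source}
The model of \cite{EIKR} with $r_1=\lambda_A$, $r_3(y)=\mu_Ay$ and $r_4(y)=M\mu_Ay$ has one user, one buffer, $d=\sigma=0$, and
\[
a=n\lambda_A,\quad \lambda=n\lambda_B,\quad \mu=n\mu_B,\quad k=M\mu_A,\quad c=\mu_A .
\]
Here $\eps=M\mu_A/(n\mu_B)$, and $x^*/n$ is the equilibrium of the limiting equation in that paper. Its variant for requests that cannot be served classically has $c=0$.
\end{remark}

\begin{lemma}\label{lem:fluid}
Let $c=0$ and assume \eqref{eq:hall}. Then \eqref{eq:fluid} has a unique positive solution. It is the limit, as $\delta\downarrow0$, of the solutions with every $d_i$ replaced by $d_i+\delta$.
\end{lemma}

\begin{proof}
In the variables $g_i=\log x_i$ and $h_\ell=\log z_\ell$, the solutions are the critical points of the strictly convex function
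\[
\Psi=\sum_i(d_ie^{g_i}-a_ig_i)+\sum_\ell(\mu_\ell e^{h_\ell}-\lambda_\ell h_\ell)+\sum_{i,\ell}k_{i\ell}e^{g_i+h_\ell}+\frac12\sum_{\ell,\ell'}\sigma_{\ell\ell'}e^{h_\ell+h_{\ell'}}.
\]
Consider the ray in a direction $(g,h)\ne0$. If an exponential term grows along it, then $\Psi\to\infty$. Otherwise $g_i\le0$ whenever $d_i>0$, all $h_\ell\le0$, and $-h_\ell\ge g_i$ for $i\sim\ell$. With $J_t=\{i:g_i>t\}$, the slope of the linear part is then at least
\[
\sum_ia_i(-g_i)_++\int_0^\infty\Big(\sum_{\ell\in\partial J_t}\lambda_\ell-\sum_{i\in J_t}a_i\Big)\dd t .
\]
This is positive if $g\neq0$. If $g=0$, the slope is $-\sum_\ell\lambda_\ell h_\ell>0$. Hence $\Psi$ has compact sublevel sets and a unique minimiser. For $\delta\le1$, the minimisers of $\Psi+\delta\sum_ie^{g_i}$ stay in one such set, and all their limit points minimise $\Psi$.
\end{proof}

\section{Closed Moment Inequalities}\label{sec:closure}

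In this section the network is stable. Let $\mathcal G$ be generated by $(Z(t))_{t\le0}$, and define
\begin{equation}\label{eq:xi}
\xi_i(t)=a_i\int_0^\infty\exp\Big(-\int_{t-u}^tH_i(v)\,\dd v\Big)\dd u,\qquad\text{so that}\quad\dot\xi_i=a_i-H_i\xi_i .
\end{equation}
The integral is finite by the ergodic theorem, since $\E H_i>0$.

\begin{lemma}\label{lem:messages}
Given $\mathcal G$, the $X_i$ are independent Poisson variables with means $\xi_i$. Moreover,
\begin{equation}\label{eq:delay}
\prob(D_i>t)=\E\exp\Big(-\int_0^tH_i(v)\,\dd v\Big).
\end{equation}
\end{lemma}

\begin{proof}
Insert finitely many messages, with their own clocks, at given times in $(-T,0]$. Until one of them leaves, all other messages and pairs evolve exactly as before. Conditionally on the original trajectory, the probability that they are all present at time $0$ is therefore a product. A message of user $i$ inserted at time $-u$ contributes the factor $\exp(-\int_{-u}^0H_i)$. On this event the path of $Z$ up to time $0$ is unchanged.

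Apply the Mecke formula \eqref{eq:mecke} to ordered tuples of distinct messages that arrive after $-T$ and are present at $0$, and let $T\to\infty$. By monotone convergence,
\[
\E\Big[Y\prod_i(X_i)_{r_i}\Big]=\E\Big[Y\prod_i\xi_i^{r_i}\Big]
\]
for all $\mathcal G$-measurable $Y\ge0$ and integers $r_i\ge0$. A product of Poisson laws is determined by its moments, which proves the first claim. By the same formula, a typical message behaves as one inserted into the stationary network. This gives \eqref{eq:delay}.
\end{proof}

We next insert a pair. For real $q$ define
\begin{equation}\label{eq:m}
m_\ell^{(q)}(t)=\lambda_\ell\int_0^\infty\bar F_\ell(u)\exp\Big(-q\kappa_\ell u-\int_{t-u}^t(U_\ell+V_\ell)(v)\,\dd v\Big)\dd u .
\end{equation}
This decreases in $q$, and all values of $q$ use the same trajectory of the network. Call a positive functional $Y$ of $(X(t),Z(t))_{t\le0}$ \emph{admissible} if, for every $\ell$ and $u>0$, raising $Z_\ell$ by one on $[-u,0]$ multiplies $Y$ by at least $e^{-\kappa_\ell u}$. Since $k_{i\ell}\le\kappa_\ell$ and $\sigma_{\ell'\ell}\le\kappa_\ell$, every $\xi_i$ and every finite $m_{\ell'}^{(q)}$ is admissible.

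\begin{lemma}\label{lem:pairs}
Let $c=0$ and let $Y$ be admissible. Then
\[
\E[Y^qZ_\ell]\ge\E[Y^qm_\ell^{(q)}]\quad\text{for }q\ge0,\qquad
\E[Y^qZ_\ell]\le\E[Y^qm_\ell^{(q)}]\quad\text{for }q\le0 .
\]
\end{lemma}

\begin{proof}
Insert a pair into buffer $\ell$ at time $-u$. As there is no fallback for it to block, it affects nothing until it is consumed. Given the original trajectory, it is present at time $0$ with probability $\bar F_\ell(u)\exp(-\int_{-u}^0(U_\ell+V_\ell))$. On that event the only change is that $Z_\ell$ is larger by one on $[-u,0]$. Let $Y_u$ be the resulting value of $Y$. As in Lemma~\ref{lem:messages}, the Mecke formula gives
\[
\E[Y^qZ_\ell]=\lambda_\ell\int_0^\infty\bar F_\ell(u)\,\E\Big[Y_u^q\exp\Big(-\int_{-u}^0(U_\ell+V_\ell)\Big)\Big]\dd u .
\]
Now use $Y_u\ge e^{-\kappa_\ell u}Y$.
\end{proof}

For a real number $p\ge1$, put
\begin{gather*}
A_i=\norm{\xi_i}_p,\qquad B_i=\norm{\xi_i}_{-p},\qquad
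\alpha_\ell=\norm{m_\ell^{(1-p)}}_p,\qquad\beta_\ell=\norm{m_\ell^{(p+1)}}_{-p},\\
\theta_+=1+2p\eps,\qquad\theta_-=1-(2p-1)\eps .
\end{gather*}

\begin{lemma}[Closure]\label{lem:closure}
Assume $c=0$, all $d_i>0$, and exponential lifetimes. Then
\begin{align}
a_i&\ge A_i\Big(d_i+\sum_\ell k_{i\ell}\beta_\ell\Big).\label{eq:C1}
\end{align}
If $\theta_->0$, then also
\begin{align}
\lambda_\ell&\le\beta_\ell\Big(\theta_+\mu_\ell+\sum_ik_{i\ell}A_i+\sum_{\ell'}\sigma_{\ell\ell'}\alpha_{\ell'}\Big),\label{eq:C2}\\
a_i&\le B_i\Big(d_i+\sum_\ell k_{i\ell}\alpha_\ell\Big),\label{eq:C3}\\
\lambda_\ell&\ge\alpha_\ell\Big(\theta_-\mu_\ell+\sum_ik_{i\ell}B_i+\sum_{\ell'}\sigma_{\ell\ell'}\beta_{\ell'}\Big).\label{eq:C4}
\end{align}
For integer $p$,
\begin{equation}\label{eq:C5}
\E D_i^p\le p!\,\Big(d_i+\sum_\ell k_{i\ell}\beta_\ell\Big)^{-p}.
\end{equation}
When $\sigma=0$, inequalities \eqref{eq:C1}, \eqref{eq:C2} (without its last sum) and \eqref{eq:C5} hold for every $\eps$ and all NBUE lifetimes.
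\end{lemma}

\begin{proof}
The processes $X_i$ and $Z_\ell$ are dominated by stationary infinite-server queues, so their suprema over $[-1,0]$ have all moments. The variables $\xi_i$ and $m_\ell^{(q)}$ used below are bounded. Restricting \eqref{eq:xi} and \eqref{eq:m} to small $u$ shows that their reciprocals are at most a constant times $1+\sup_{[-1,0]}(|X|+|Z|)$. Thus all expectations below are finite. We use repeatedly that the derivative of a stationary, absolutely continuous process has mean zero when both are integrable.

\paragraph{Upper bounds for messages}
By \eqref{eq:xi}, the relation $\E[\xi_i^p\dot\xi_i]=0$ reads $a_i\E\xi_i^p=\E[H_i\xi_i^{p+1}]$. Put $W=d_i+\sum_\ell k_{i\ell}m_\ell^{(p+1)}$. Lemma~\ref{lem:pairs} and \eqref{eq:H1} give
\[
a_iA_i^p\ge\E[\xi_i^{p+1}W]\ge A_i^{p+1}\norm{W}_{-p}.
\]
Since $\norm{W}_{-p}\ge d_i+\sum_\ell k_{i\ell}\beta_\ell$, this proves \eqref{eq:C1}.

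\paragraph{Lower bounds for pairs}
Write $m=m_\ell^{(p+1)}$ and $\Gamma=(p+1)\kappa_\ell+U_\ell+V_\ell$. Let $K(t)=\int_0^t\Gamma$, and let $F_\ell$ be the law of $S_\ell$. Then
\[
m(t)=\lambda_\ell e^{-K(t)}\int F_\ell(\dd u)\int_{t-u}^te^{K(v)}\,\dd v .
\]
Differentiating gives
\[
\dot m(t)=\lambda_\ell-\Gamma(t)m(t)-\lambda_\ell\int e^{K(t-u)-K(t)}F_\ell(\dd u).
\]
The last integrand decreases in $u$. By \eqref{eq:nbue}, $F_\ell$ stochastically dominates the law with density $\mu_\ell\bar F_\ell$. Hence
\[
\dot m\ge\lambda_\ell-(\mu_\ell+\Gamma)m .
\]
Multiply by $m^{-p}$ and take expectations. In the term containing $V_\ell$, apply Lemma~\ref{lem:pairs} with $Y=m$ and $q=1-p$. Then \eqref{eq:H2} yields
\[
\lambda_\ell\beta_\ell^{-p}\le\beta_\ell^{1-p}\Big(\mu_\ell+(p+1)\kappa_\ell+\norm{U_\ell}_p+\sum_{\ell'}\sigma_{\ell\ell'}\alpha_{\ell'}\Big).
\]
By Lemma~\ref{lem:messages} and \eqref{eq:cp1}, $\norm{U_\ell}_p\le\sum_ik_{i\ell}A_i+(p-1)\kappa_\ell$. This proves \eqref{eq:C2}.

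\paragraph{Lower bounds for messages}
From $\E[\xi_i^{-p}\dot\xi_i]=0$, Lemma~\ref{lem:pairs} with $q=1-p$, and \eqref{eq:H2}, we get
\[
a_iB_i^{-p}=\E[H_i\xi_i^{1-p}]\le B_i^{1-p}\Big(d_i+\sum_\ell k_{i\ell}\alpha_\ell\Big).
\]
This is \eqref{eq:C3}.

\paragraph{Upper bounds for pairs}
Now write $m=m_\ell^{(1-p)}$ and $\nu=\mu_\ell-(p-1)\kappa_\ell$, so that $\nu-p\kappa_\ell=\theta_-\mu_\ell>0$. For exponential lifetimes, $\dot m=\lambda_\ell-(\nu+U_\ell+V_\ell)m$. From $\E[m^p\dot m]=0$, Lemma~\ref{lem:pairs} with $Y=m$ and $q=p+1$, and \eqref{eq:H1}, we get
\[
\lambda_\ell\alpha_\ell^p\ge\alpha_\ell^{p+1}\Big(\norm{\nu+U_\ell}_{-p}+\sum_{\ell'}\sigma_{\ell\ell'}\beta_{\ell'}\Big).
\]
Lemma~\ref{lem:messages} and \eqref{eq:cp2} give $\norm{\nu+U_\ell}_{-p}\ge\theta_-\mu_\ell+\sum_ik_{i\ell}B_i$. This proves \eqref{eq:C4}.

\paragraph{Moments of the delay}
Let $p$ be an integer. Put $y_0=1$ and, for $1\le j\le p$,
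\[
y_j(t)=\int_0^\infty\frac{u^{j-1}}{(j-1)!}\exp\Big(-\int_{t-u}^tH_i\Big)\dd u .
\]
These processes are bounded and admissible, and $\dot y_j=y_{j-1}-H_iy_j$. Let $N_0=1$ and $N_j=\norm{y_j}_{p/j}$. Take $q=(p+1)/j$, and let $W$ be as in the first step. Then
\[
N_{j-1}N_j^{q-1}\ge\E[y_{j-1}y_j^{q-1}]=\E[H_iy_j^q]\ge\E[y_j^qW]\ge N_j^q\norm{W}_{-p}.
\]
The first inequality is H\"older's, with exponents $p/(j-1)$ and $p/(p-j+1)$. The second uses Lemma~\ref{lem:pairs} and $q\le p+1$. The third is \eqref{eq:H1} with $Y=y_j^{1/j}$. Thus $\E y_p=N_p\le\norm{W}_{-p}^{-p}$. By \eqref{eq:delay} and stationarity, $\E D_i^p=p!\,\E y_p$, and \eqref{eq:C5} follows.

When $\sigma=0$, the first, second and last steps use neither exponential lifetimes nor the condition $\theta_->0$.
\end{proof}

\section{Uniform Averaging Principle}\label{sec:main}

It remains to compare the inequalities of Lemma~\ref{lem:closure} with the fluid equations. We begin with networks without swapping.

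\begin{theorem}[Uniform averaging]\label{thm:main}
Assume $c=0$, $\sigma=0$ and exponential lifetimes. The network is stable if and only if \eqref{eq:hall} holds. In that case the stationary backlogs are conditionally independent Poisson variables whose means $\xi_i$ satisfy, for every real $p\ge1$,
\begin{equation}\label{eq:main1}
\big(1-(2p-1)\eps\big)x_i^*\le\norm{\xi_i}_{-p}\le\norm{\xi_i}_p\le(1+2p\eps)\,x_i^* .
\end{equation}
For every integer $p\ge1$,
\begin{equation}\label{eq:main2}
(1-\eps)_+^p\le\frac{\E[(X_i)_p]}{(x_i^*)^p}\le(1+2p\eps)^p,\qquad
(1-\eps)_+^p\le\frac{\E D_i^p}{p!\,\tau_i^p}\le(1+2p\eps)^p .
\end{equation}
If the lifetimes are only NBUE with means $1/\mu_\ell$, then \eqref{eq:hall} is still equivalent to stability. The upper bounds in \eqref{eq:main1} and \eqref{eq:main2} then still hold, with the same $x^*$.
\end{theorem}

\begin{proof}
We first check that \eqref{eq:hall} is necessary. Take a stable network and a nonempty $J\subseteq\{i:d_i=0\}$. The users in $J$ consume pairs from $\partial J$ at the long-run rate $\sum_{i\in J}a_i$. Pairs in these buffers also expire at a positive long-run rate, because this happens with positive probability in each regeneration cycle. Hence \eqref{eq:hall} holds.

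From now on assume \eqref{eq:hall}. Suppose first that all $d_i>0$. The network is then dominated by infinite-server queues, so it is stable and Lemma~\ref{lem:closure} applies.

\paragraph{Upper bounds}
Let $t=\max_iA_i/x_i^*$, and suppose that $t>\theta_+$. By \eqref{eq:C2} and \eqref{eq:fluid},
\[
\beta_\ell\ge\frac{\lambda_\ell}{\theta_+\mu_\ell+t\sum_ik_{i\ell}x_i^*}>\frac{z_\ell^*}{t}.
\]
Every user has a buffer and $t>1$, so \eqref{eq:C1} gives $a_i>A_iR_i(z^*)/t$. That is, $A_i<tx_i^*$ for every $i$, contradicting the definition of $t$. Therefore $A_i\le\theta_+x_i^*$.

Using \eqref{eq:C2} again gives $\beta_\ell\ge z_\ell^*/\theta_+$, and \eqref{eq:C5} gives $\E D_i^p\le p!\,(\theta_+\tau_i)^p$. Also $\E[(X_i)_p]=A_i^p$ by Lemma~\ref{lem:messages}. This step holds for NBUE lifetimes.

\paragraph{Lower bounds}
We may assume $\theta_->0$. Let $t=\min_iB_i/x_i^*>0$, and suppose that $t<\theta_-$. Then \eqref{eq:C4} gives $\alpha_\ell<z_\ell^*/t$. Since $t<1$, \eqref{eq:C3} gives $a_i<B_iR_i(z^*)/t$ for every $i$, again a contradiction. This proves \eqref{eq:main1}.

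Let $\eps<1$. Since $\norm{\xi_i}_p\ge\norm{\xi_i}_{-1}\ge(1-\eps)x_i^*$, the first lower bound in \eqref{eq:main2} follows. Next, $\E[\dot\xi_i/\xi_i]=0$ gives $\E H_i=a_i/\norm{\xi_i}_{-1}$. Jensen's inequality in \eqref{eq:delay} now yields
\begin{equation}\label{eq:tail}
\prob(D_i>u)\ge e^{-u\E H_i}\ge\exp\Big(-\frac{u}{(1-\eps)\tau_i}\Big),
\end{equation}
which implies the second lower bound.

\paragraph{Users without classical service}
For general $d$, replace every $d_i$ by $d_i+\delta$. The bounds above apply to this network, with the same $\eps$, and its fluid equilibrium converges as $\delta\downarrow0$ by Lemma~\ref{lem:fluid}. In particular, its mean backlogs stay bounded. By Lemma~\ref{lem:limit}, the original network is stable and inherits the bounds on $\norm{\xi_i}_{\pm p}$, the upper bound on $\E D_i^p$, and the outer inequality in \eqref{eq:tail}. The remaining claims follow from these as before.
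\end{proof}

\begin{corollary}\label{cor:law}
Assume $c=0$, $\sigma=0$, exponential lifetimes and \eqref{eq:hall}.
\begin{enumerate}
\item The stationary vector $X$ can be coupled with independent Poisson variables $P_i$ of means $x_i^*$ so that $\E|X_i-P_i|\le x_i^*\sqrt{10\eps+16\eps^2}$ for all $i$.
\item If $\eps<1$, the law of $D_i/\tau_i$ is within $4\eps$ of the unit exponential law in the $1$-Wasserstein distance.
\item Put $b_i=1+2\eps x_i^*$. For $u\ge2b_i$,
\[
\prob(X_i\ge x_i^*+u)\le\exp\Big(-\frac{u^2}{4b_i(x_i^*+u)}\Big).
\]
This bound also holds for NBUE lifetimes.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), evaluate independent unit Poisson processes, independent of $\xi$, at $\xi_i$ and at $x_i^*$. Then $\E|X_i-P_i|=\E|\xi_i-x_i^*|$, and \eqref{eq:main1} gives
\[
\E(\xi_i/x_i^*-1)^2\le(1+4\eps)^2-2(1-\eps)+1=10\eps+16\eps^2 .
\]
For (2), \eqref{eq:tail} says that $D_i/\tau_i$ dominates an exponential variable of mean $1-\eps$. The distance between them is the difference of their means, which is at most $3\eps$. Changing the mean from $1-\eps$ to $1$ costs a further $\eps$.

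For (3), \eqref{eq:cp1} gives $\norm{X_i}_p\le\norm{\xi_i}_p+p-1\le x_i^*+pb_i$. Apply Markov's inequality to $X_i^p$ with $p=u/(2b_i)$.
\end{proof}

\begin{remark}[The order of the error is exact]
Take one user and one buffer, with $c=d=\sigma=0$ and exponential lifetimes. Then $x^*=\mu a/(k(\lambda-a))$. Stationarity of $X$ and $Z$ gives $k\E[XZ]=a$ and $\mu\E Z=\lambda-a$. Stationarity of $(X-Z)^2$ then gives
\[
(\lambda-a)\E X=\frac{\mu a}{k}+\lambda-\mu\operatorname{Var}Z .
\]
As $a\uparrow\lambda$, $\E Z\to0$. Since $Z$ is dominated by a fixed Poisson variable, also $\operatorname{Var}Z\to0$. Hence $\E X/x^*\to1+\eps$, for every $\eps>0$.
\end{remark}

With swapping, the upper and lower bounds depend on each other, and we compare all four inequalities at once. The next theorem includes the case without users, which is a switch of arbitrary topology with saturated demand and finite swap rates.

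\begin{theorem}[Networks with swapping]\label{thm:swap}
Assume $c=0$, exponential lifetimes and $\eps<1/2$. The network is stable if and only if \eqref{eq:hall} holds. In that case, for $1\le p<1/(2\eps)$,
\[
(1-2p\eps)x_i^*\le\norm{\xi_i}_{-p}\le\norm{\xi_i}_p\le\frac{x_i^*}{1-2p\eps}.
\]
All the ratios $\E X_i/x_i^*$ and $\E Z_\ell/z_\ell^*$ lie in $[1-2\eps,(1-2\eps)^{-1}]$. If $\eps<1/4$, the moments that determine the swap throughputs satisfy
\[
(1-2\eps)^2\le\frac{\E[Z_\ell(Z_{\ell'}-\one\{\ell=\ell'\})]}{z_\ell^*z_{\ell'}^*}\le(1-4\eps)^{-2}.
\]
\end{theorem}

\begin{proof}
Necessity of \eqref{eq:hall} is proved as before. By Lemmas~\ref{lem:fluid} and~\ref{lem:limit}, it suffices to prove the bounds when all $d_i>0$.

\paragraph{Comparison}
Put $\theta=(1-2p\eps)^{-1}$, so that $\theta_+\le\theta$ and $\theta_-\ge1/\theta$. Let $t$ be the largest of all the ratios
\[
A_i/x_i^*,\qquad x_i^*/B_i,\qquad\alpha_\ell/z_\ell^*,\qquad z_\ell^*/\beta_\ell ,
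\]
and suppose that $t>\theta$. By \eqref{eq:fluid}, the bracket in \eqref{eq:C2} is less than $t\lambda_\ell/z_\ell^*$, and the bracket in \eqref{eq:C4} is greater than $\lambda_\ell/(tz_\ell^*)$. Hence $\beta_\ell>z_\ell^*/t$ and $\alpha_\ell<tz_\ell^*$ for every $\ell$. Substituting in \eqref{eq:C1} and \eqref{eq:C3} gives $A_i<tx_i^*$ and $B_i>x_i^*/t$ for every $i$. No ratio then equals $t$, which is impossible.

Thus $t\le\theta$, and the bounds for messages follow. Lemma~\ref{lem:pairs} with $q=0$ gives $\E Z_\ell=\E m_\ell^{(0)}$, which lies between $\beta_\ell$ and $\alpha_\ell$ for $p=1$.

\paragraph{Swap throughputs}
Repeat the proof of Lemma~\ref{lem:pairs} with two inserted pairs, of ages $u$ and $u'$. Their common clock contributes the further factor $e^{-\sigma_{\ell\ell'}\min(u,u')}\in[e^{-\kappa_\ell u},1]$. Therefore
\[
\E[m_\ell^{(1)}m_{\ell'}^{(0)}]\le\E[Z_\ell(Z_{\ell'}-\one\{\ell=\ell'\})]\le\E[m_\ell^{(0)}m_{\ell'}^{(0)}].
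\]
By Cauchy--Schwarz and monotonicity in $q$, the right side is at most $\alpha_\ell\alpha_{\ell'}$ for $p=2$. Jensen's inequality gives $\E[YW]\ge e^{\E\log Y+\E\log W}\ge\norm{Y}_{-1}\norm{W}_{-1}$. So the left side is at least $\beta_\ell\beta_{\ell'}$ for $p=1$.
\end{proof}

\section{Channels with Classical Fallback}\label{sec:fallback}

With a fallback, a stored pair blocks classical service, and the proof of Lemma~\ref{lem:pairs} does not apply. Lemma~\ref{lem:messages} remains valid. We combine it with a Poisson equation for the frozen buffers, in the manner of \cite{KKP,EIKR}.

Throughout this section lifetimes are exponential and $d=\sigma=0$. We assume that, for some $M\ge1$,
\begin{equation}\label{eq:local}
0<c_i\le k_{i\ell}\le Mc_i\ \text{ for }i\sim\ell,\qquad\lambda_\ell\le M\mu_\ell,\qquad\#\{\ell:\ell\sim i\}\le M .
\end{equation}
Nothing is assumed about the rates $a_i$ or the number of users per buffer. Since $H_i\ge c_i$, the network is stable. Put
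\[
\eta=\frac{\max_{i,\ell}k_{i\ell}}{\min_\ell\mu_\ell},\qquad
\zeta_\ell(x)=\frac{\lambda_\ell}{\mu_\ell+\sum_jk_{j\ell}x_j},\qquad
w_i=\frac{c_i\xi_i}{a_i}\in(0,1].
\]
The letter $C$ denotes constants that depend only on $M$ and on the exponents in use.

\begin{lemma}\label{lem:corrector}
For every $r\ge1$ and every real $q$,
\[
\norm{1/w_i}_r\le C,\qquad
\Big|\E w_i^{q-1}-\E\big[w_i^qR_i(\zeta(\xi))/c_i\big]\Big|\le C\eta .
\]
\end{lemma}

\begin{proof}
Put $h_i=H_i/c_i$, a function of $(Z_\ell)_{\ell\sim i}$. Each $Z_\ell$ is dominated by an $M/M/\infty$ queue of mean at most $M$, so $\norm{h_i}_r\le C$. As in Lemma~\ref{lem:closure}, $1/w_i$ has all moments. From $\dot w_i=c_i(1-h_iw_i)$ we get
\begin{equation}\label{eq:w}
\E w_i^{q-1}=\E[h_iw_i^q].
\end{equation}
Taking $q=1-r$ and using \eqref{eq:H2} gives $\norm{1/w_i}_r\le\norm{h_i}_r\le C$.

Let $\gamma_\ell=\mu_\ell+\sum_jk_{j\ell}\xi_j$ and $\bar c=\max_jc_j$. Since $\dot\gamma_\ell=\sum_jk_{j\ell}a_j(1-h_jw_j)$, Minkowski's inequality and its reverse give
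\[
\norm{\,|\dot\gamma_\ell|\,}_{2r}\le C\sum_jk_{j\ell}a_j,\qquad
\norm{\gamma_\ell}_{-2r}\ge\frac1{C\bar c}\sum_jk_{j\ell}a_j .
\]
Consequently $|\dot\gamma_\ell|/\gamma_\ell$, like $|\dot w_i|/w_i$, has $L^r$ norm at most $C\bar c$.

Now freeze $\gamma$, and put $\zeta_\ell=\lambda_\ell/\gamma_\ell\le M$. Consider independent $M/M/\infty$ queues with arrival rates $\lambda_\ell$ and service rates $\gamma_\ell$, started from $z=(z_\ell)_{\ell\sim i}$. With $e_\ell=e^{-\gamma_\ell t}$, the mean of $h_i$ at time $t$ is
\[
\Phi(z,\zeta,e)=\sum_{\ell\sim i}\frac{k_{i\ell}}{c_i}\big(\zeta_\ell+(z_\ell-\zeta_\ell)e_\ell\big)+\prod_{\ell\sim i}(1-e_\ell)^{z_\ell}\exp\big(-\zeta_\ell(1-e_\ell)\big).
\]
We have $\Phi(z,\zeta,0)=R_i(\zeta)/c_i$. The frozen generator therefore maps
\[
G(z,\gamma)=\int_0^\infty\big(\Phi(z,\zeta,e)-\Phi(z,\zeta,0)\big)\dd t
\]
to $R_i(\zeta)/c_i-h_i(z)$. The derivatives $\partial_{e_\ell}\Phi$ and $\partial_{\zeta_{\ell'}}\partial_{e_\ell}\Phi$ are bounded by $C(1+|z|)$. Moreover, $\gamma_\ell\partial_{\gamma_\ell}\zeta_\ell=-\zeta_\ell$ and $\gamma_\ell\partial_{\gamma_\ell}e_\ell=-\gamma_\ell te^{-\gamma_\ell t}$. It follows that
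\[
|G|+\sum_{\ell\sim i}\gamma_\ell|\partial_{\gamma_\ell}G|\le\frac{C(1+|z|)}{\min_\ell\mu_\ell}.
\]

Apply Dynkin's formula to the stationary process $w_i^qG(Z,\gamma)$. The process $Z_\ell$ decreases at rate $(\mu_\ell+U_\ell)Z_\ell$. Under the expectation we may replace this by $\gamma_\ell Z_\ell$, by Lemma~\ref{lem:messages}, because all other factors are $\mathcal G$-measurable. We obtain
\[
\E\big[w_i^q\big(h_i-R_i(\zeta(\xi))/c_i\big)\big]
=\E\Big[w_i^q\Big(q\frac{\dot w_i}{w_i}G+\sum_{\ell\sim i}\dot\gamma_\ell\,\partial_{\gamma_\ell}G\Big)\Big].
\]
By H\"older's inequality, the right side is at most $C\bar c/\min_\ell\mu_\ell\le C\eta$ in absolute value. Together with \eqref{eq:w}, this completes the proof.
\end{proof}

\begin{remark}
We do not use the expression $u_1\one\{z=0\}+u_2z$ given in \cite[Lemma~2]{EIKR} for the solution of the Poisson equation. In the notation of that paper, it would require $u_2(r_4+\mu)(m-z)=r_3e^{-m}+r_4(m-z)$ for all $z\ge2$. This is possible only if $r_3=0$.
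\end{remark}

\begin{theorem}[Entanglement-assisted networks]\label{thm:fallback}
Assume exponential lifetimes, $d=\sigma=0$ and \eqref{eq:local}. Then \eqref{eq:fluid} has a unique positive solution. For each $p\ge1$ there is a constant $C$, depending only on $M$ and $p$, such that
\[
(1-C\eta)x_i^*\le\norm{\xi_i}_{-p}\le\E X_i\le\norm{\xi_i}_p\le(1+C\eta)x_i^*\qquad\text{for every }i .
\]
\end{theorem}

\begin{proof}
Put $\rho=M^2$, so that $\sum_{\ell\sim i}\zeta_\ell(x)\le\rho$ for all $x\ge0$. By monotonicity of the norms we may assume $p\ge\rho+2$. With $\psi(s)=s+e^{-s}$,
\begin{equation}\label{eq:Rsplit}
R_i(z)=\sum_{\ell\sim i}(k_{i\ell}-c_i)z_\ell+c_i\psi\Big(\sum_{\ell\sim i}z_\ell\Big).
\end{equation}
Thus $R_i$ is convex, nondecreasing and at least $c_i$. Brouwer's theorem gives a fixed point $x^*$ of $x\mapsto(a_i/R_i(\zeta(x)))_i$ in $\prod_i[0,a_i/c_i]$. With $z^*=\zeta(x^*)$, it solves \eqref{eq:fluid}.

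\paragraph{Closure}
As before, let $A_i=\norm{\xi_i}_p$ and $B_i=\norm{\xi_i}_{-p}$. Minkowski's inequality and its reverse give
\[
\norm{\zeta_\ell(\xi)}_{-p}\ge\zeta_\ell(A),\qquad\norm{\zeta_\ell(\xi)}_p\le\zeta_\ell(B).
\]
The tangent plane to $R_i$ at $\zeta(A)$ has nonnegative slopes. Its intercept is positive, since $\psi(s)-s\psi'(s)=(1+s)e^{-s}$. Applying the reverse Minkowski inequality to this plane gives
\[
\norm{R_i(\zeta(\xi))}_{-p}\ge R_i(\zeta(A)).
\]

For the other direction, we claim that $v\mapsto\psi(v^{1/p})^p$ is concave on $[0,\rho^p]$. Its derivative is $(\psi(s)/s)^{p-1}\psi'(s)$ at $s=v^{1/p}$. This decreases wherever
\[
p-1\ge\frac{s\,\psi(s)}{(1+s)(1-e^{-s})},
\]
and the right side is at most $1+s\le1+\rho$. This proves the claim. By Jensen's inequality, $\norm{\psi(Y)}_p\le\psi(\norm{Y}_p)$ whenever $0\le Y\le\rho$. With \eqref{eq:Rsplit} and Minkowski's inequality, this yields
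\[
\norm{R_i(\zeta(\xi))}_p\le R_i(\zeta(B)).
\]

Now apply Lemma~\ref{lem:corrector} with $q=p+1$ and \eqref{eq:H1}, and then with $q=1-p$ and \eqref{eq:H2}. Since $1/C\le\norm{w_i}_{\pm p}\le1$ and $R_i\ge c_i$, we get
\begin{equation}\label{eq:fbclosure}
A_iR_i(\zeta(A))\le(1+C\eta)a_i,\qquad a_i\le(1+C\eta)B_iR_i(\zeta(B)).
\end{equation}

\paragraph{Comparison}
The fallback term makes up at least a fraction $\chi=e^{-\rho}/(1+M\rho)$ of $R_i(z^*)$. This term decreases in $z$, and the rest of $R_i$ is linear. Hence, for $t\ge1$,
\[
tR_i(z^*/t)\ge\big(1+(t-1)\chi\big)R_i(z^*),\qquad
R_i(tz^*)/t\le\big(1-(1-1/t)\chi\big)R_i(z^*).
\]
If $t=\max_iA_i/x_i^*\ge1$, then $\zeta(A)\ge z^*/t$. At a maximising user, \eqref{eq:fbclosure} gives $(t-1)\chi\le C\eta$. If $t=\max_ix_i^*/B_i\ge1$, then $\zeta(B)\le tz^*$, and in the same way $(1-1/t)\chi\le C\eta$. These are the asserted bounds.

Any other fixed point satisfies \eqref{eq:fbclosure}, in place of both $A$ and $B$, with $\eta=0$. The same comparison shows that it equals $x^*$.
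\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection*{Notes on dimensioning}
For the link in Remark~\ref{rem:source} with speedup at least one, Theorem~\ref{thm:fallback} justifies the design rule of \cite{EIKR}. The stationary mean backlog equals its fluid value up to a relative error $O(1/n)$, uniformly in $\lambda_A$.

In the setting of Theorem~\ref{thm:main} the guarantee is explicit. Choose target backlogs $\bar x_i>0$ and generation rates such that
\[
a_i\le\bar x_i\Big(d_i+\sum_\ell\frac{k_{i\ell}\lambda_\ell}{\mu_\ell+\sum_jk_{j\ell}\bar x_j}\Big)\qquad\text{for all }i .
\]
These constraints are linear in $\lambda$. Summing them over $J$ gives \eqref{eq:hall}, and the comparison used for the lower bounds gives $x^*\le\bar x$. The network is therefore stable, and $\E X_i\le(1+2\eps)\bar x_i$ for every user.

\subsection*{Shared and dedicated buffers}
Let $c=d=\sigma=0$, with exponential lifetimes of a common rate $\mu$ and capture rates $k_i<\mu$. Suppose that user $i$ has its own buffer with generation rate $\lambda_i>a_i$. Its fluid delay is then $\mu/(k_i(\lambda_i-a_i))$. If all the sources feed one shared buffer, it is $\mu/(k_i\sum_j(\lambda_j-a_j))$. By Theorem~\ref{thm:main},
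\[
\frac{1-\eps}{1+2\eps}\le\frac{\E D_i^{\mathrm{shared}}}{\E D_i^{\mathrm{dedicated}}}\cdot\frac{\sum_j(\lambda_j-a_j)}{\lambda_i-a_i}\le\frac{1+2\eps}{1-\eps}.
\]
With $N$ identical users, sharing divides the mean delay by $N$ up to these factors, for every $N$ and every stable load.

\subsection*{The exponential approximation of lifetimes}
Exponential lifetimes are used in \cite{EIKR} in place of a deterministic loss of fidelity. When $c=\sigma=0$, Theorem~\ref{thm:main} shows that the resulting upper bounds remain valid for a deterministic cutoff with the same mean.

Averaging the deterministic model directly gives no such guarantee. Take one user and one buffer, with $c=d=\sigma=0$ and lifetime $\Delta$. The averaged balance equation is $a=\lambda(1-e^{-kx\Delta})$, whose solution grows only logarithmically as $a\uparrow\lambda$. On the other hand, let $N_a$ and $N_\lambda$ be the two arrival processes. Messages served in $(-u,0]$ use pairs generated after $-u-\Delta$, so
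\[
X\ge\sup_{u\ge0}\big(N_a(-u,0]-N_\lambda(-u-\Delta,-\Delta]\big)-N_\lambda(-\Delta,0].
\]
The supremum has the law of a stationary $M/M/1$ queue length, whence $\E X\ge a/(\lambda-a)-\lambda\Delta$. The ratio of the true mean to this averaged prediction is thus unbounded near capacity, however small $k\Delta$ is. In particular, uniformity in the load does not follow from a separation of time scales alone.

\subsection*{Scope of the results}
Our bounds concern the stationary regime, constant arrival rates, and messages that consume at most one pair. They do not cover the regulated arrivals or nonlinear service functions that \cite{EIKR} allows on bounded time intervals. We do not know whether the constant in Theorem~\ref{thm:fallback} can be made independent of $M$, or whether $1+2\eps$ in \eqref{eq:headline} can be replaced by $1+\eps$.

\appendix
\section{Additional mathematical details}\label{sec:appendix}

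\subsection{The Mecke formula}
Let $\Pi$ be a Poisson process with finite intensity measure $\Lambda$. For measurable $f\ge0$, the multivariate Mecke formula \cite[Theorem~4.4]{LP} states that
\begin{equation}\label{eq:mecke}
\E\sum_{u_1,\dots,u_r\in\Pi}^{\neq}f(u_1,\dots,u_r,\Pi)=\int\E f\Big(u_1,\dots,u_r,\Pi+\sum_{j=1}^r\delta_{u_j}\Big)\Lambda^{\otimes r}(\dd u),
\end{equation}
where the sum runs over ordered tuples of distinct points. We apply it to the arrivals in $(-T,0]$, conditionally on the history up to $-T$. The function $f$ is obtained by averaging over the lifetimes and clocks, which are independent given the arrivals. Each inserted point therefore carries fresh clocks and, if it is a pair, a fresh lifetime.

\subsection{Weighted sums of mixed Poisson variables}

\begin{lemma}
Suppose that, given $\xi$, the variables $X_i$ are independent Poisson with means $\xi_i$. Let $U=\sum_ik_iX_i$ be a finite sum with $0\le k_i\le\kappa$, where $\kappa>0$. For $p\ge1$ and $\nu>p\kappa$,
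\begin{align}
\norm{U}_p&\le\sum_ik_i\norm{\xi_i}_p+(p-1)\kappa,\label{eq:cp1}\\
\norm{\nu+U}_{-p}&\ge\nu-p\kappa+\sum_ik_i\norm{\xi_i}_{-p}.\label{eq:cp2}
\end{align}
\end{lemma}

\begin{proof}
Put $\bar U=\sum_ik_i\xi_i$. For \eqref{eq:cp1} we may assume $0<\norm{\bar U}_p<\infty$, and then $u=\norm{U}_p$ is positive and finite. The Poisson size-bias identity and H\"older's inequality give
\[
u^p=\sum_ik_i\E[\xi_i(U+k_i)^{p-1}]\le\norm{\bar U}_p(u+\kappa)^{p-1}.
\]
Hence $\norm{\bar U}_p\ge u(1+\kappa/u)^{1-p}\ge u-(p-1)\kappa$, and \eqref{eq:cp1} follows from Minkowski's inequality.

For \eqref{eq:cp2}, let $\phi=\phi(r)=(1-e^{-\kappa r})/\kappa$. Since $(1-e^{-kr})/k$ decreases in $k$, we have $\E[e^{-rU}\mid\xi]\le e^{-\phi\bar U}$. Also $\phi\le r\le\phi e^{\kappa r}$ and $\dd r=e^{\kappa r}\dd\phi$. Therefore
\begin{align*}
\E[(\nu+U)^{-p}\mid\xi]&\le\frac1{\Gamma(p)}\int_0^\infty r^{p-1}e^{-\nu r-\phi\bar U}\,\dd r\\
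&\le\frac1{\Gamma(p)}\int_0^{1/\kappa}\phi^{p-1}e^{-(\nu-p\kappa+\bar U)\phi}\,\dd\phi\le(\nu-p\kappa+\bar U)^{-p}.
\end{align*}
Take expectations and apply the reverse Minkowski inequality.
\end{proof}

\subsection{Removing the auxiliary service rate}

\begin{lemma}\label{lem:limit}
Let $c=0$. Mark by $\delta>0$ the stationary network in which every $d_i$ is replaced by $d_i+\delta$, and suppose that $\limsup_{\delta\downarrow0}\E|X^\delta|<\infty$. Then the original network is stable. Along some sequence $\delta\downarrow0$, the moments of $Z^\delta$ and the probabilities $\prob(D_i^\delta>t)$ converge to those of the original network. Along the same sequence, for $p>0$,
\[
\E\xi_i^{\pm p}\le\liminf\E(\xi_i^\delta)^{\pm p},\qquad\E D_i^p\le\liminf\E(D_i^\delta)^p .
\]
\end{lemma}

\begin{proof}
Write the Markov state as $(x,\omega)$, where $\omega$ lists the buffers and ages of the stored pairs. Let $\pi^\delta$ be its stationary law. The configuration $\omega$ is a subset of the configuration $\bar\omega$ of all unexpired pairs, whether consumed or not. The latter is a finite Poisson process that does not depend on $\delta$. Thus $\pi^\delta(\{x\}\times\cdot)$ is dominated by the measure
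\[
Q(\cdot)=\E\,\#\{\omega\subseteq\bar\omega:\omega\in\cdot\},
\]
which has finite mass $\E2^{\#\bar\omega}$. The unit ball of $L^\infty(Q)$ is weak-$*$ sequentially compact, and the laws of $X^\delta$ are tight. A diagonal argument gives a sequence along which $\pi^\delta$ converges setwise to a probability measure $\pi$.

Started from the same state, the modified and original networks can be coupled to agree on $[0,t]$ except with probability at most $\delta t(|x|+t|a|)$. It follows that $\pi$ is invariant for the original network, and that the stationary path laws on bounded intervals converge setwise. A Markov process with an accessible atom and an invariant probability is positive recurrent, and that probability is unique (see \cite[Chapter~10]{MT}, applied to the resolvent chain). The original network is therefore stable, with stationary law $\pi$.

The moments of $Z^\delta$ converge by Poisson domination, and the delay tails converge by \eqref{eq:delay}. By Lemma~\ref{lem:messages}, each of these networks satisfies $\E e^{-r\xi_i}=\E(1-r)^{X_i}$ for $r\in[0,1]$. The variables $\xi_i^\delta$ have bounded means, so they converge in law to $\xi_i$. The remaining inequalities follow from Fatou's lemma.
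\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} S. Allmeier and N. Gast, Bias and refinement of multiscale mean field models, \emph{Proc. ACM Meas. Anal. Comput. Syst.} 7(1) (2023).

\bibitem{ACK} D. F. Anderson, D. Cappelletti and T. G. Kurtz, Finite time distributions of stochastically modeled chemical systems with absolute concentration robustness, arXiv:1604.03388.

\bibitem{BVW} S. Bhambay, T. Vasantam and N. Walton, Optimal scheduling in a quantum switch: capacity and throughput optimality, \emph{Abstracts of ACM SIGMETRICS} (2025), 139--141.

\bibitem{BK} L. Bronstein and H. Koeppl, Marginal process framework: a model reduction tool for Markov jump processes, \emph{Phys. Rev. E} 97 (2018), 062147.

\bibitem{CPW} D. Cappelletti, A. Pal Majumder and C. Wiuf, Long-time asymptotics of stochastic reaction systems, arXiv:1912.00401.

\bibitem{DPW} W. Dai, T. Peng and M. Z. Win, Quantum queuing delay, \emph{IEEE J. Sel. Areas Commun.} 38 (2020), 605--618.

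\bibitem{DAuria} B. D'Auria, $M/M/\infty$ queues in semi-Markovian random environment, \emph{Queueing Syst.} 58 (2008), 221--237.

\bibitem{EIKR} K. S. Elsayed, O. Izyumtseva, W. R. KhudaBukhsh and A. Rizk, Stochastic analysis of entanglement-assisted quantum communication channels, arXiv:2412.16157.

\bibitem{FMI} G. Fayolle, I. Mitrani and R. Iasnogorodski, Sharing a processor among many job classes, \emph{J. ACM} 27 (1980), 519--532.

\bibitem{Gast} N. Gast, Expected values estimated via mean-field approximation are $1/N$-accurate, \emph{Proc. ACM Meas. Anal. Comput. Syst.} 1(1) (2017).

\bibitem{GHM} I. Gurvich, J. Huang and A. Mandelbaum, Excursion-based universal approximations for the Erlang-A queue in steady-state, \emph{Math. Oper. Res.} 39 (2014), 325--373.

\bibitem{KK} H.-W. Kang and T. G. Kurtz, Separation of time-scales and model reduction for stochastic reaction networks, \emph{Ann. Appl. Probab.} 23 (2013), 529--583.

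\bibitem{KKP} H.-W. Kang, T. G. Kurtz and L. Popovic, Central limit theorems and diffusion approximations for multiscale Markov chain models, \emph{Ann. Appl. Probab.} 24 (2014), 721--759.

\bibitem{Kurtz} T. G. Kurtz, Averaging for martingale problems and stochastic approximation, in \emph{Applied Stochastic Analysis}, Springer, 1992, 186--209.

\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.

\bibitem{MT} S. P. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed., Cambridge University Press, 2009.

\bibitem{Srikant} R. Srikant, LP-based algorithms for scheduling in a quantum switch, arXiv:2603.27812.

\bibitem{VGNT} G. Vardoyan, S. Guha, P. Nain and D. Towsley, On the stochastic analysis of a quantum entanglement switch, \emph{ACM SIGMETRICS Perform. Eval. Rev.} 47(2) (2019), 27--29.

\bibitem{Yates} R. D. Yates, A framework for uplink power control in cellular radio systems, \emph{IEEE J. Sel. Areas Commun.} 13 (1995), 1341--1347.

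\bibitem{Ying} L. Ying, On the approximation error of mean-field models, \emph{Proc. ACM SIGMETRICS} (2016), 285--297.

\bibitem{ZJM} M. Zubeldia, P. R. Jhunjhunwala and S. T. Maguluri, Matching queues with abandonments in quantum switches: stability and throughput analysis, \emph{Oper. Res.} 74 (2026), 339--355.

\end{thebibliography}

\end{document}
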